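\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rep}{\bm{\rho}}
\DeclareMathOperator{\codim}{codim}

\title{Optimality of Linear Sketching via Random Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

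\begin{document}
\maketitle

\begin{abstract}
Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} proved that a streaming algorithm which uses $c$ bits of space and handles on the order of $n^2$ binary updates to an $n$-dimensional vector can be replaced by a linear sketch of dimension $O(c)$. Their proof combines the minimax principle, Fourier analysis and Chang's lemma. We give a proof of about one page which uses none of these, and which yields dimension $c$. The kernel of the sketch is spanned by the differences of random pairs of inputs on which the algorithm collides. Together with a short computation with characters, the same construction recovers their results for updates modulo any integer $p \ge 2$ and for approximation.
\end{abstract}

\section{Introduction}
A linear sketch stores a few linear functions of its input, which makes it easy to maintain under insertions and deletions. Most known algorithms for dynamic streams have this form. A line of work~\cite{G08,LNW14,AHLW16} explains this by converting general algorithms into linear sketches, provided that they are correct on extremely long streams. Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} showed that for modular updates, streams of roughly quadratic length are enough.

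This paper gives an elementary proof of their theorem, with a somewhat stronger conclusion. All proofs are self-contained, and logarithms are in base two.

\paragraph{Exact sketching for binary data.}
An \emph{XOR stream} starts from $0 \in \ftwo^n$ and flips one coordinate at a time. A streaming algorithm for $f \colon \ftwo^n \to \{0,1\}$ reads the flips once, and must then output the value of $f$ at the final vector. Its space is compared with the following measure.

\begin{definition}[$\ftwo$-sketch complexity, \cite{KMSY18}]\label{def:sketch}
The \emph{$\ftwo$-sketch complexity of $f$ with error $\delta$} is the least $k$ for which one can jointly sample a linear map $\mathbf{L} \colon \ftwo^n \to \ftwo^k$ and a decoder $\mathbf{D} \colon \ftwo^k \to \{0,1\}$ so that $\Pr[\mathbf{D}(\mathbf{L}x) \ne f(x)] \le \delta$ for every $x$.
\end{definition}

\begin{theorem}\label{thm:f2}
Suppose that an algorithm with $c$ bits of space computes $f \colon \ftwo^n \to \{0,1\}$ with error $\delta$ on every XOR stream of at most $10n^2$ updates. Then the $\ftwo$-sketch complexity of $f$ with error $\delta + 2^{-3n}$ is at most $c$.
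\end{theorem}

This is the main result of~\cite{HLY19}, with $c$ in place of $O(c)$. (For $\delta = 1/3$, a majority vote over a constant number of copies brings the error back to $1/3$.) As in that paper, it follows from a simulation theorem for multi-party one-way protocols, which is Theorem~\ref{theorem:main} below.

\paragraph{Extensions to updates modulo $p$.}
Let $p \ge 2$ be any integer. An update modulo $p$ adds an arbitrary element of $\Z_p$ to one coordinate of a vector in $\Z_p^n$. Replacing $\ftwo$ by $\Z_p$ in Definition~\ref{def:sketch} defines the $\Z_p$-sketch complexity.

\begin{theorem}\label{thm:fp}
Suppose that an algorithm with $c$ bits of space computes $f \colon \Z_p^n \to \{0,1\}$ with error $\delta$ on every stream of at most $36 n^2 \lceil \log p \rceil$ updates modulo $p$. Then the $\Z_p$-sketch complexity of $f$ with error $\delta + p^{-3n}$ is at most $3c$.
\end{theorem}

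\paragraph{Extensions to approximation.}
An algorithm or a sketch with outputs in $[0,1]$ is said to \emph{$\eps$-approximate} a function if its mean squared error is at most $\eps$ on every input.

\begin{theorem}\label{thm:approx}
Suppose that an algorithm with $c$ bits of space $\eps$-approximates $f \colon \Z_p^n \to [0,1]$ on every stream of at most $36 n^2 \lceil \log p \rceil$ updates modulo $p$. Then $f$ is $(8\eps/7)$-approximated by a $\Z_p$-sketch of dimension $3c$.
\end{theorem}

Approximation over $\ftwo$ is treated in Section~\ref{sec:approx}. Theorems~\ref{thm:fp} and~\ref{thm:approx} are proved in Section~\ref{sec:groups}.

\paragraph{Techniques.}
Consider $N$ players who speak in turn, $c$ bits each, in order to compute $f(x_1 + \dots + x_N)$. Give every player except the last a uniform input $x_i$, and then draw a second input $x_i'$ uniformly among those on which she would have sent the same message. Let $V$ be the span of the differences $x_i' - x_i$. The sketch of $x$ is the coset $x + V$.

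To see why this coset is enough, let each player toss a coin to choose between her two inputs. The chosen inputs are still uniform and independent of the shared randomness, so the protocol is as accurate as before. The coins do not affect the messages, and over $\ftwo$ they shift the sum of the inputs by an \emph{exactly} uniform element of $V$. Hence the last player, whose input completes the sum to $x$, learns nothing about $x$ beyond $x + V$.

To see why the sketch is short, note that $x_i' - x_i$ takes no value with probability greater than $2^{c-n}$. As long as the span has codimension greater than $c$, each new player therefore enlarges it with probability at least $1/2$. The span can grow at most $n$ times, so $O(n)$ players bring its codimension down to $c$.

In comparison, the proof in~\cite{HLY19} passes to a hard distribution by the minimax principle, fixes a transcript which is both likely and accurate, and restricts attention to the players whose sets of consistent inputs are dense. It then extracts a subspace from the common large Fourier coefficients of these sets using Chang's lemma~\cite{C02}, and proves by a Fourier estimate that the sum of the inputs is approximately invariant under this subspace. These steps become unnecessary once $V$ is allowed to depend on the sampled pairs, and not just on the transcript, because invariance then holds by construction.

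For $p > 2$, a random subset sum need not be uniform on a subgroup. This is the only place where we use characters, and we need just orthogonality and the inversion formula.

\paragraph{Previous work.}
The communication model, the idea of hiding $x$ in a sum of uniform inputs, and the idea of decoding by simulating the last player on a random point of a coset are all taken from~\cite{HLY19}. We are not aware of another proof of their simulation theorem.

Taking a quotient by the differences of colliding inputs goes back to Ganguly~\cite{G08} and to Li, Nguyen and Woodruff~\cite{LNW14}, who use very long streams. Closest to our construction is the work of Kallaugher and Price~\cite{KP20}, who use collisions on short streams for \emph{deterministic} algorithms computing total functions. Montanaro and Osborne~\cite{MO09} proved the corresponding statement for deterministic two-party protocols. The difficulty with a randomized algorithm is that its collisions depend on its random string, and so they might be exactly the inputs on which it errs. What we add is that when one random collision is sampled per player, every combination of the colliding inputs is independent of the random string, and that this alone proves the theorem.

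The probabilistic devices involved are familiar in other settings. Sampling a uniform point and then a uniform point with the same image is Simon's collision finder~\cite{S98}. Writing a random variable as a coin toss between two random values is known as a Bernoulli decomposition (see~\cite{AGKW09}). The use of dissociated sets in Section~\ref{sec:groups} follows~\cite{C02,HLY19}, and the identity we apply to them is the classical one for Riesz products (see~\cite{TV06}).

We do not treat updates over the integers. For these, \cite{KP20} separates streaming from sketching when the length of the stream or its intermediate values are restricted. Jiang, Liu and Yu~\cite{JLY26} recently obtained a reduction for integer streams of polynomial length; for that result we rely on the account in~\cite{Y26}.

\section{Sketching for $f \colon \ftwo^n \to \{0,1\}$}
\label{sec:F2}

\subsection{Model}
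\label{sec:model}
Random objects are written in bold.

\paragraph{One-way broadcasting.}
There are $N$ players, who hold $x_1, \dots, x_N \in \ftwo^n$ and share a random string $\br$. For $i = 1, \dots, N$ in turn, player $i$ announces
$$
\msg_i = M_i(x_i, \msg_1, \dots, \msg_{i-1}, \br).
$$
The messages $\msg_1, \dots, \msg_{N-1}$ lie in $\{0,1\}^c$, and $\msg_N$ is the output. The protocol computes a function $F$ with success probability $q$ if $\Pr[\msg_N = F(x_1, \dots, x_N)] \ge q$ for every fixed tuple of inputs.

\paragraph{Linear sketches.}
A \emph{$k$-linear-junta} is a function whose value at $x$ is determined by $k$ linear functions of $x$. Equivalently, it is constant on the cosets of a subspace of codimension at most $k$. A \emph{linear sketch of cost $k$} is a random $k$-linear-junta $\bg$. It computes $f$ with success probability $q$ if $\Pr[\bg(x) = f(x)] \ge q$ for every $x$.

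\paragraph{Simulation theorem.}
Throughout the paper, $F(x_1, \dots, x_N) = f(x_1 + \dots + x_N)$. The following is~\cite[Theorem~2.1]{HLY19}, with the cost improved from $O(c)$ to $c$.

\begin{theorem}\label{theorem:main}
Let $f \colon \ftwo^n \to \{0,1\}$ and $N \ge 10n$. If a one-way broadcasting protocol with $c$-bit messages computes $F$ with success probability $q$, then a linear sketch of cost $c$ computes $f$ with success probability $q - 2^{-0.3N}$.
\end{theorem}

To deduce Theorem~\ref{thm:f2}, take $N = 10n$ and let $\br$ supply the random bits of the streaming algorithm. Each player feeds her input to the algorithm as at most $n$ updates and announces its memory state, except that the last player announces its output. This is a protocol for $F$ with $c$-bit messages and success probability $1 - \delta$.

\begin{remark}
Conversely, a sketch of cost $c$ gives a protocol with $c$-bit messages and the same success probability, in which each player announces the $c$ linear functions of her input. So for $N \ge 10n$ the two complexity measures are equal, up to an exponentially small change in the success probability.
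\end{remark}

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof}
We keep track of signs, although they are immaterial over $\ftwo$, so that the formulas can be reused in Section~\ref{sec:groups}.

\paragraph{Sampling collisions.}
Let $t = N-1$. Sample $\br$, and then do the following for $i = 1, \dots, t$.
\begin{enumerate}
\item Sample $\bx_i \in \ftwo^n$ uniformly, and let $\msg_i = M_i(\bx_i, \msg_1, \dots, \msg_{i-1}, \br)$.
\item Sample $\bx_i'$ uniformly from $\{a : M_i(a, \msg_1, \dots, \msg_{i-1}, \br) = \msg_i\}$, and let $\bd_i = \bx_i' - \bx_i$.
\end{enumerate}
Write $\bT_i = (\br, \bx_1, \bx_1', \dots, \bx_i, \bx_i')$ for the history after $i$ steps. Finally, sample $\bb \in \{0,1\}^t$ uniformly and independently of $\bT_t$, and let $\by_i = \bx_i + \bb_i \bd_i$. Each $\by_i$ is either $\bx_i$ or $\bx_i'$. By induction on $i$, the players therefore send $\msg_1, \dots, \msg_t$ on the inputs $\by_1, \dots, \by_t$ as well.

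\begin{claim}\label{claim:collision}
The sampling has the following two properties.
\begin{enumerate}
\item[(i)] The tuple $(\by_1, \dots, \by_t)$ is uniform and independent of $\br$.
\item[(ii)] $\Pr[\bd_i = d \mid \bT_{i-1}] \le 2^c / 2^n$ for every $i$ and every $d \in \ftwo^n$.
\end{enumerate}
\end{claim}

\begin{proof}
Given $\bT_{i-1}$, the message of player $i$ partitions $\ftwo^n$ into at most $2^c$ classes. If $A(a)$ denotes the class of $a$, then
$$
\Pr[\bx_i = a,\ \bx_i' = a' \mid \bT_{i-1}] =
\begin{cases}
\dfrac{1}{2^n |A(a)|} & \text{if } A(a) = A(a'),\\[2mm]
0 & \text{otherwise.}
\end{cases}
$$
This is symmetric in $a$ and $a'$, so $\bx_i'$ is uniform given $\bT_{i-1}$, just as $\bx_i$ is. Now fix any value of $\bb$. Then $\by_i$ is uniform given $\bT_{i-1}$, and $\bT_{i-1}$ determines $\br, \by_1, \dots, \by_{i-1}$. This proves (i). For (ii), put $a' = a + d$ and sum over $a$. Each class contributes at most $1/2^n$.
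\end{proof}

\paragraph{The sketch.}
Define
\begin{equation}\label{eq:def}
\bv = \sum_{i=1}^t \bb_i \bd_i,
\qquad
\bh(z) = M_N\Big(z - \sum_{i=1}^t \bx_i,\ \msg_1, \dots, \msg_t,\ \br\Big).
\end{equation}
The function $\bh$ is determined by $\bT_t$. Fix $x$, and run the protocol on the inputs $\by_1, \dots, \by_t$ and $x - \sum_i \by_i$. The output is $\bh(x - \bv)$. These inputs sum to $x$, and they are independent of $\br$ by Claim~\ref{claim:collision}(i). Hence
\begin{equation}\label{eq:correct}
\Pr[\bh(x - \bv) = f(x)] \ge q.
\end{equation}
Let $\bV$ be the span of $\bd_1, \dots, \bd_t$, let $\rep(x)$ be the lexicographically first element of $x + \bV$, and set
$$
\bg(x) = \bh(\rep(x) - \bv).
$$
This function is constant on the cosets of $\bV$. Given $\bT_t$, the vector $\bv$ is uniform on $\bV$, since it is the image of $\bb$ under a linear map from $\ftwo^t$ onto $\bV$. So given $\bT_t$, both $x - \bv$ and $\rep(x) - \bv$ are uniform on $x + \bV$. It follows that $\bg(x)$ has the same distribution as $\bh(x - \bv)$, and so $\Pr[\bg(x) = f(x)] \ge q$.

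\paragraph{The cost.}
Let $\bV_i$ be the span of $\bd_1, \dots, \bd_i$. Put $\bZ_i = 2^{\codim \bV_i}$ if $\codim \bV_i > c$, and $\bZ_i = 0$ otherwise. This sequence never increases. If $\bZ_{i-1} \ne 0$ then $|\bV_{i-1}| \le 2^{n-c-1}$, so Claim~\ref{claim:collision}(ii) gives $\Pr[\bd_i \notin \bV_{i-1} \mid \bT_{i-1}] \ge 1/2$. Whenever $\bd_i \notin \bV_{i-1}$ we have $\bZ_i \le \bZ_{i-1}/2$. Therefore $\E[\bZ_i] \le \frac34 \E[\bZ_{i-1}]$, and by Markov's inequality
$$
\Pr[\codim \bV > c] = \Pr[\bZ_t \ge 2] \le 2^{n-1} (3/4)^{N-1} \le 2^n (3/4)^N \le 2^{-0.3N},
$$
where we used $n \le N/10$ and $3/4 < 2^{-0.4}$.

Let $\cE$ be the event that $\codim \bV \le c$. Conditioned on $\cE$, the function $\bg$ is a linear sketch of cost $c$, and for every $x$,
$$
\Pr[\bg(x) = f(x) \mid \cE] \ge \Pr[\bg(x) = f(x) \text{ and } \cE] \ge q - 2^{-0.3N}.
$$
This proves Theorem~\ref{theorem:main}. \qed

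\section{Sketching for $f \colon \ftwo^n \to [0,1]$}
\label{sec:approx}

\subsection{Model}
Protocols and sketches now have outputs in $[0,1]$, while the first $N-1$ messages still have $c$ bits. The next theorem strengthens~\cite[Theorem~3.1]{HLY19}, where the cost is $O(c)$ and the error is $2\eps + 2^{-\Omega(N)}$.

\begin{theorem}\label{theorem:main2}
Let $f \colon \ftwo^n \to [0,1]$ and $N \ge 10n$. If a one-way broadcasting protocol with $c$-bit messages $\eps$-approximates $F$, then a linear sketch of cost $c$ $\eps'$-approximates $f$, where $\eps' = \eps / (1 - 2^{-0.3N})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{theorem:main2}}
Use the same sketch. The argument for~\eqref{eq:correct} now shows that for every $x$,
\begin{equation}\label{eq:approx}
\E\big[|\bh(x - \bv) - f(x)|^2\big] \le \eps.
\end{equation}
The same bound holds for $\bg(x)$, which has the same distribution as $\bh(x - \bv)$. Conditioning on $\cE$ multiplies the expectation of a nonnegative random variable by at most $1/\Pr[\cE]$. \qed

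\begin{remark}
Any nonnegative loss, which may depend on $x$, can replace the squared error. In particular, the proof applies to promise problems and to relations.
\end{remark}

\section{Sketching over finite abelian groups}
\label{sec:groups}
Let $G$ be a finite abelian group of exponent $p \ge 2$. That is, $p$ is the least positive integer with $px = 0$ for all $x \in G$, and it need not be prime.

\paragraph{Protocols and sketches.}
The players now hold elements of $G$. A linear sketch of cost $k$ is a distribution over functions on $G$, each of which is determined by $k$ homomorphisms from $G$ to $\Z_p$. Such a function is constant on the cosets of a subgroup of index at most $p^k$, so in the terminology of~\cite{HLY19} the sketch has complexity at most $p^k$.

\paragraph{Simulation theorems.}
If $G$ is a product of $n$ cyclic groups, then $\log |G| \le n \log p$. The two statements below therefore imply~\cite[Theorems~4.1 and~4.2]{HLY19}, which assume $N \ge 10 n \log p$ and give complexity $p^{O(c)}$.

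\begin{theorem}\label{theorem:main3}
Let $f \colon G \to \{0,1\}$ and $N \ge 10 \log |G|$. If a one-way broadcasting protocol with $c$-bit messages computes $F$ with success probability $q$, then a linear sketch of cost $3c$ computes $f$ with success probability $q - 2^{-N/12}$.
\end{theorem}

\begin{theorem}\label{theorem:main4}
Let $f \colon G \to [0,1]$ and $N \ge 10 \log |G|$. If a one-way broadcasting protocol with $c$-bit messages $\eps$-approximates $F$, then a linear sketch of cost $3c$ $\eps'$-approximates $f$, where $\eps' = \min\{\eps + 2^{-N/12},\ \eps / (1 - 2^{-N/12})\}$.
\end{theorem}

Theorems~\ref{thm:fp} and~\ref{thm:approx} follow by the reduction in Section~\ref{sec:model}, with $G = \Z_p^n$ and $N = 36 n \lceil \log p \rceil$. For this choice, $2^{-N/12} \le p^{-3n} \le 1/8$.

We prove the two theorems together. Let $t = N-1$. Since $N \ge 10$, we have $t \ge 0.9N$ and $|G| \le 2^{t/9}$. Sample collisions as in Section~\ref{sec:proof}, with $G$ in place of $\ftwo^n$, and define $\bv$ and $\bh$ by~\eqref{eq:def}. Claim~\ref{claim:collision} (with $|G|$ in place of $2^n$) and the bounds~\eqref{eq:correct} and~\eqref{eq:approx} hold with the same proofs. The one difference is that $\bv$ need not be uniform on a subgroup. We show that after discarding a rare event, its distribution is still invariant under a large subgroup.

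\paragraph{Fourier analysis.}
A character is a homomorphism from $G$ to the complex unit circle. There are $|G|$ characters, they are orthonormal under the uniform distribution on $G$, and each has the form $x \mapsto e^{2\pi \sqrt{-1}\, \ell(x)/p}$ for a homomorphism $\ell \colon G \to \Z_p$. Let $\mu$ be the distribution of $\bv$ given $\bT_t$. It is a function of $\bT_t$, as are the objects $\Gamma$, $H$ and $\nu$ below; for readability we do not write these in bold. Put $\widehat{\mu}(\gamma) = \sum_z \mu(z) \gamma(z)$. The independence of the bits $\bb_i$ and the inversion formula give
\begin{equation}\label{eq:fourier}
\widehat{\mu}(\gamma) = \prod_{i=1}^t \frac{1 + \gamma(\bd_i)}{2},
\qquad
\mu(z) = \frac{1}{|G|} \sum_{\gamma} \widehat{\mu}(\gamma) \overline{\gamma(z)}.
\end{equation}
Call $\gamma$ \emph{heavy} if $|\widehat{\mu}(\gamma)| \ge 2^{-t/4}$. A set of $k$ characters is \emph{dissociated} if the products of its $2^k$ subsets are distinct. Choose, by any fixed rule, a maximal dissociated set $\Gamma$ of heavy characters, and let
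$$
H = \{x \in G : \gamma(x) = 1 \text{ for all } \gamma \in \Gamma\}.
$$

\begin{claim}\label{claim:few}
$\Pr[|\Gamma| > 3c] \le 2^{-N/3}$.
\end{claim}

\begin{proof}
Let $k = 3c+1$, and fix a dissociated set $\{\gamma_1, \dots, \gamma_k\}$. The function $\prod_j (1 + \gamma_j)$ is a sum of $2^k$ distinct characters, so its squared modulus has average $2^k$ over $G$. By Claim~\ref{claim:collision}(ii),
$$
\E\Bigg[\, \prod_{j=1}^k \bigg| \frac{1 + \gamma_j(\bd_i)}{2} \bigg|^2 \ \Bigg|\ \bT_{i-1} \Bigg] \le 2^c \cdot \frac{2^k}{4^k} = 2^{c-k}.
$$
Applying this for $i = t, \dots, 1$ gives $\E\big[\prod_j |\widehat{\mu}(\gamma_j)|^2\big] \le 2^{(c-k)t}$. If all the $\gamma_j$ are heavy then the product is at least $2^{-kt/2}$, and by Markov's inequality this has probability at most $2^{(c-k/2)t}$. If $|\Gamma| > 3c$, then $\Gamma$ contains a dissociated set of $k$ heavy characters. A union bound over at most $|G|^k \le 2^{kt/9}$ sets now gives
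\[
\Pr[|\Gamma| > 3c] \le 2^{(c - 7k/18)t} \le 2^{-7t/18} \le 2^{-N/3}. \qedhere
\]
\end{proof}

\begin{claim}\label{claim:invariant}
Let $\nu(z) = \min_{u \in H} \mu(z+u)$. For every value of $\bT_t$, we have $\sum_z \nu(z) \ge 1 - 2^{-N/8}$.
\end{claim}

\begin{proof}
Let $\gamma \notin \Gamma$ be heavy. By maximality, two different subsets of $\Gamma \cup \{\gamma\}$ have the same product. Since $\Gamma$ is dissociated, exactly one of them contains $\gamma$, and so $\gamma$ is a product of elements of $\Gamma$ and their inverses. Thus every heavy character equals $1$ on $H$.

Let $\mu_H(z)$ be the average of $\mu$ over $z + H$. In the inversion formula~\eqref{eq:fourier}, this averaging keeps the characters which equal $1$ on $H$ and removes all others. No removed character is heavy, so $|\mu(z) - \mu_H(z)| \le 2^{-t/4}$ for all $z$. As $\mu_H$ is constant on cosets of $H$, we get $\nu(z) \ge \mu_H(z) - 2^{-t/4}$. Summing over $z$,
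\[
\sum_z \nu(z) \ge 1 - |G|\, 2^{-t/4} \ge 1 - 2^{-5t/36} \ge 1 - 2^{-N/8}. \qedhere
\]
\end{proof}

\paragraph{The sketch.}
After sampling $\bT_t$ and $\bb$, accept with probability $\nu(\bv)/\mu(\bv) \le 1$. Let $\cE$ be the event that we accept and that $|\Gamma| \le 3c$. By Claims~\ref{claim:few} and~\ref{claim:invariant}, and since $N \ge 10$,
$$
1 - \Pr[\cE] \le 2^{-N/3} + 2^{-N/8} \le 2^{-N/12}.
$$
Let $\rep(x)$ be the first element of $x + H$ in a fixed ordering of $G$, and again set $\bg(x) = \bh(\rep(x) - \bv)$. The coset $x + H$ is determined by the values $\gamma(x)$ for $\gamma \in \Gamma$. So conditioned on $\cE$, the function $\bg$ is a linear sketch of cost $3c$.

Given $\bT_t$ and $\cE$, the distribution of $\bv$ is proportional to $\nu$, and is therefore invariant under shifts by $H$. Since $x - \rep(x) \in H$, the variables $\bg(x)$ and $\bh(x - \bv)$ have the same distribution conditioned on $\cE$. Finally, every random variable $\mathbf{w}$ with values in $[0,1]$ satisfies
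$$
\E[\mathbf{w} \mid \cE] \le \min\big\{ \E[\mathbf{w}] + 1 - \Pr[\cE],\ \E[\mathbf{w}] / \Pr[\cE] \big\}.
$$
Take $\mathbf{w} = |\bh(x - \bv) - f(x)|^2$. In the Boolean case $\E[\mathbf{w}] \le 1 - q$ by~\eqref{eq:correct}, which gives Theorem~\ref{theorem:main3}. In the real-valued case $\E[\mathbf{w}] \le \eps$ by~\eqref{eq:approx}, which gives Theorem~\ref{theorem:main4}. \qed

\end{document}
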